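# Optimal assignment with arbitrary obstacles: Monge's problem in planar length spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of assigning a demand that is spread over a two-dimensional territory to an arbitrary distribution of destinations, without splitting the demand at any point. The territory may be any complete separable length space that embeds in the plane or in a compact surface. The demand must be absolutely continuous with respect to area on a countably 2-rectifiable set. The cost of a trip is a strictly convex increasing function of its length, and the optimal cost is assumed finite. We prove that an optimal transport map exists, and that such maps are dense among the optimal plans. No bound on curvature or on the branching of shortest paths is needed. In particular, the existence part of Brenier's theorem holds in every connected open subset of the plane with its shortest-path distance, however irregular the obstacles. Strictly concave increasing costs are also covered when the two distributions are mutually singular. Examples show that the result can fail for non-planar territories, for singular demand, and for the linear cost.

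**Keywords:** Monge problem; obstacles; branching geodesics; planar graphs; Baire category

## 1 Introduction

Sending a continuously distributed demand to destinations of prescribed capacity at least cost is a basic task in districting and logistics. Its linear relaxation allows the demand at one point to be shared among several destinations. A planner wants a partition, in which every point has a single destination. Whether the relaxation has an optimal solution of this kind is the existence question in Monge's problem.

Carlsson, Carlsson and Devulapalli [8] study this question for finitely many facilities in a polygon with holes. They observe that obstacles create a new difficulty. Shortest paths merge at reflex vertices, so the dual prices can leave whole regions tied between facilities. They divide these regions explicitly and conclude that there is no integrality gap [8, Theorem 3].

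When the destinations form a continuum, the difficulty is more serious. The usual proof of Brenier's theorem reads the initial direction and the length of a trip from the gradient of the price. Behind an obstacle, these two data do not determine where the trip ends. If the obstacles or the travel speeds are irregular, paths can also branch at infinitely many places, and there is no finite list of tied regions to divide.

In this paper we show that, in two dimensions, branching does not prevent an optimal assignment. Our main result, Theorem 3, has the following special case.

> Let Ω be any connected open subset of the plane, and let d be its shortest-path distance or any other length metric that is locally bi-Lipschitz to the Euclidean one. Let μ and ν be probability measures on Ω, with μ absolutely continuous, and let p > 1. If the optimal cost for dᵖ is finite, then it is attained by a map.

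The proof replaces geometric regularity with the fact that three houses cannot be joined to three utilities without a crossing. Suppose that three points have the same price and that each splits its demand between the same two small neighborhoods. We take those neighborhoods as two of the utilities, and a place of higher price as the third. The forced crossing lets two of the points exchange destinations at no cost. A category argument turns these exchanges into an optimal map. A second use of the same graph shows that the price is regular enough for this to work.

The theorem concerns existence. Optimal maps need not be unique, and we give no algorithm. The linear cost used in [8] is excluded, and Section 4 shows that it must be at this level of generality.

### Related work

Optimal maps were constructed by Brenier [4] for the quadratic cost in Euclidean space, by Gangbo and McCann [14] for strictly convex and concave costs, and by McCann [20] on Riemannian manifolds. Extensions to metric spaces include [1, 2, 11, 15, 17]. These rest on non-branching of geodesics in some form, which is either assumed or derived from a lower curvature bound.

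Results that allow branching treat particular geometries. Cardaliaguet and Jimenez [6] handle the squared distance around a convex obstacle and show that there are in general infinitely many optimal maps. Cavalletti [9] treats the linear cost, with an application to a smooth convex obstacle. Carlier, De Pascale and Santambrogio [7] handle powers of an arbitrary norm in the plane without obstacles. The recent paper [5] discusses how branching obstructs the standard argument in networks of pipes. To our knowledge, no published theorem covers general planar obstacles or general irregular planar metrics.

Several of our tools have earlier sources. Moore [22] proved that the plane contains only countably many disjoint triods, which suggested our use of planarity. Cavalletti [10] decomposed quadratic transport along the level sets of a Kantorovich potential. Density points are central to the work of Champion and De Pascale [12]. Finding solutions as points of strong continuity, by Baire's theorem, is a standard method for differential inclusions [19].

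### Notational conventions and technical assumptions

Throughout, (X, d) is a complete separable *length space*: d(x, y) is the infimum of the lengths of the paths from x to y. Shortest paths need not exist. We write B(w, ε) for an open ball, and note that each of its points is joined to w by a path inside it. We fix a countable dense set D ⊂ X. A *rational ball* has its center in D and a rational radius.

A *patch* is a bi-Lipschitz map ι: K → X defined on a compact set K ⊂ ℝ². A Borel probability measure μ is *rectifiable* if there are countably many patches whose images cover μ-almost all of X, each of which sends Lebesgue-null sets to μ-null sets. By [18], this says that μ is absolutely continuous with respect to the Hausdorff measure H² on a countably 2-rectifiable set. The word "null" always refers to μ unless we say otherwise.

A *separated drawing* of a graph in X is a continuous map of the graph into X under which any two edges without a common endpoint have disjoint images. Edges with a common endpoint may intersect freely. For m ≥ 3, we call X *m-planar* if the complete bipartite graph K₃,ₘ has no separated drawing in X.

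## 2 Problem formulation and applications

Let μ (the demand) and ν (the capacity) be Borel probability measures on X. A trip from x to y costs c(x, y) = h(d(x, y)), where h: [0, ∞) → [0, ∞) is continuous and strictly increasing. Our problem is

$$
\underset{T:X\to X}{\text{minimize}}\ \int c(x,T(x))\,d\mu(x)\qquad\text{s.t.}\quad \mu(T^{-1}(B))=\nu(B)\ \text{ for all Borel }B. \tag{1}
$$

The sets T⁻¹(y) are the districts. The linear relaxation ranges over *plans*, that is, probability measures on X × X with marginals μ and ν:

$$
\underset{\pi}{\text{minimize}}\ \int c\,d\pi\qquad\text{s.t.}\quad \pi\text{ is a plan}. \tag{2}
$$

We ask whether (2) has a solution that is *induced by a map*, meaning that it is concentrated on the graph of a Borel map T. Such a map solves (1). Here are three settings to which our answer applies.

**Arbitrary obstacles.** Let Ω ⊂ ℝ² be connected and open, and let X be its completion under the shortest-path distance. There may be infinitely many obstacles, including slits and sets with fractal boundary. Every absolutely continuous probability measure on Ω is rectifiable. The destinations may be points, roads, shorelines or areas, as when spatially distributed emissions are sent to spatially distributed storage.

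**Uneven terrain.** Suppose that moving with velocity v at x ∈ Ω costs N(x, v) per unit time. Here N is Borel, and each N(x, ·) is a norm, comparable to the Euclidean norm locally uniformly in x. The infimum of ∫N(γ, γ′) over Lipschitz paths in Ω is a length metric that is locally bi-Lipschitz to the Euclidean one. Again we take X to be the completion. This includes ℓ₁ and ℓ∞ travel among obstacles, and speeds that are merely measurable.

**Surfaces and perforated territories.** X may be a compact surface with any length metric that induces its topology, provided that μ is rectifiable. Polyhedral surfaces with saddle vertices are examples. X may also be a closed planar set whose shortest-path distance is at most a constant times the Euclidean distance. Absolutely continuous measures on such a set are rectifiable even if its interior is empty.

## 3 Optimal assignment

We first record two known results.

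**Theorem 1** (Hanani [16]; Fulek and Kynčl [13]). *The graph K₃,₃ has no separated drawing in the plane. For every compact surface there is an m such that K₃,ₘ has no separated drawing on that surface.*

The cited papers show that, in any drawing in general position, some two edges without a common endpoint cross an odd number of times. This gives Theorem 1, because a separated drawing stays separated under a small perturbation.

It follows that X is m-planar for some m whenever it has a continuous injection into the plane or a compact surface. The completion of an m-planar length space is also m-planar. Indeed, a drawing in the completion can be uniformly approximated by drawings in the original space, and disjoint compact sets are a positive distance apart. Thus every territory in Section 2 is m-planar for some m.

**Theorem 2** ([23, Theorems 4.1, 4.6 and 5.10]). *Suppose that the value of (2) is finite. The optimal plans form a nonempty compact metrizable set in the weak topology. Let π be one of them, let E ⊂ X be bounded and Borel, and let Y ⊂ X be bounded and closed, with π(E × Y) > 0. Then there is a bounded continuous function ψ on Y such that, if*

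$$
\varphi(x)=\inf_{y\in Y}\{c(x,y)-\psi(y)\},\qquad
\Gamma=\{(x,y)\in X\times Y:\varphi(x)+\psi(y)=c(x,y)\}, \tag{3}
$$

*then the restriction of π to E × Y is concentrated on Γ.*

The last assertion is Kantorovich duality for the restricted plan, which is optimal between its own marginals. We can now state our result.

**Theorem 3.** *Let X be a complete separable length space that is m-planar for some m. Let μ be rectifiable, let ν be arbitrary, and suppose that the value of (2) is finite. Assume that either*

*(a) h is strictly convex, or*

*(b) h is strictly concave and μ, ν are mutually singular.*

*Then the optimal plans that are induced by maps contain a dense G_δ subset of the set of all optimal plans. In particular, (1) has a solution, and its value equals that of (2).*

The proof uses three lemmas. The first says that paths cannot leave a set of positive area transversally at all of its points. If they could, we would draw K₂,ₘ along the set and use the departing paths to reach a third vertex.

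**Lemma 1.** *Let 0 ≤ θ < 1 and E ⊂ X. Suppose that for each x ∈ E there is a point y(x) ≠ x with*

$$
d(x',y(x))\ \ge\ d(x,y(x))-\theta\,d(x,x')\qquad\text{for all }x'\in E. \tag{4}
$$

*Then E is null.*

*Proof.* Suppose not. For each x ∈ E, choose a rational ball B(w, ε) that contains y(x) and satisfies d(x, w) > 2ε. There are countably many balls and patches. After passing to a subset that is still not null, we may assume that the ball is the same for all x and that E = ι(K₀) for one patch ι. Let Λ be the bi-Lipschitz constant of ι.

The closure of K₀ has positive area, so it has a Lebesgue density point k₀. Hence dist(k, K₀) = o(|k − k₀|) as k → k₀.

Fix a straight-line embedding of K₂,ₘ in the plane, with vertices u₁, …, uₘ on one side and v₁, v₂ on the other. Let σ > 0 be the least distance between two edges without a common endpoint. Each uⱼ is then at least σ away from every edge that does not contain it. Choose η > 0 so small that

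$$
(1-\theta)(\sigma-2\eta)/\Lambda\ >\ \eta+8\Lambda\eta. \tag{5}
$$

Scale the embedding by r and translate it by k₀. For small r, all of its points are within ηr of K₀, and 4Ληr < ε.

Subdivide each edge into steps of length at most ηr. For each subdivision point, including the vertices, choose a point of K₀ within ηr of it. We call the image of this point under ι an *anchor*. Consecutive anchors are at most 3Ληr apart, so we can join them by a path in X of length at most 4Ληr. This draws K₂,ₘ in X.

Anchors of two edges without a common endpoint are at least (σ − 2η)r/Λ apart. By (5), this exceeds 8Ληr, so the drawing is separated. It also misses B(w, ε), because it lies within ε of E.

Let xⱼ be the anchor of uⱼ, and put yⱼ = y(xⱼ). Join xⱼ to yⱼ by a path of length at most d(xⱼ, yⱼ) + ηr, and continue to w inside B(w, ε). If p lies on the first part of this path and x′ ∈ E, then

$$
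d(x_j,x')+d(x',y_j)\ \le\ d(x_j,y_j)+\eta r+2d(p,x').
$$

Together with (4), this gives

$$
(1-\theta)\,d(x_j,x')\ \le\ \eta r+2d(p,x').
$$

Suppose that p also lay on a drawn edge that does not contain uⱼ. An anchor x′ of that edge would satisfy d(p, x′) ≤ 4Ληr and d(xⱼ, x′) ≥ (σ − 2η)r/Λ, contrary to (5).

The m new edges share the endpoint w, so they are allowed to meet each other. We have obtained a separated drawing of K₃,ₘ, which is impossible. ∎

For the next two lemmas, fix a bounded closed set Y and a bounded continuous function ψ on Y, and define φ and Γ by (3). We call y a *target* of x if (x, y) ∈ Γ. In that case,

$$
\varphi(z)-\varphi(x)\ \le\ h(d(z,y))-h(d(x,y))\qquad\text{for all }z\in X. \tag{6}
$$

Put X₀ = X in case (a) and X₀ = X ∖ Y in case (b). The function φ is continuous on X and locally Lipschitz on the open set X₀. Let M be the set of points of X₀ that have a target other than themselves.

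We say that x *ascends to* q if there is a path α: [0, 1] → X from x to q with φ(α(s)) > φ(x) for all s > 0. For fixed q, the set of such x is analytic and hence μ-measurable.

**Lemma 2.**

*(i) For almost every x ∈ M, all targets of x are at the same distance from x.*

*(ii) Almost every x ∈ M ascends to some point of D.*

*(iii) A Borel subset of M that meets every level set of φ in a countable set is null.*

*Proof.* The one-sided derivatives h′₋(L) and h′₊(L) are positive and finite for L > 0. We begin with a claim.

*Claim.* Suppose that each point x of a set Z has a target y(x), at a distance L = L(x) > 0, such that

$$
\limsup_{x'\to x,\ x'\in Z}\frac{\varphi(x')-\varphi(x)}{d(x,x')}\ <\ h'_-(L). \tag{7}
$$

Then Z is null. At isolated points of Z, we read the left side as −∞.

To see this, choose for each x ∈ Z rational numbers 0 < a < b < h′₋(L) and 0 < s < L such that

- φ(x′) − φ(x) ≤ a·d(x, x′) for all x′ ∈ Z with d(x, x′) ≤ s, and
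- h(L) − h(L − u) ≥ bu for 0 ≤ u ≤ s.

Split Z into countably many sets E, each with a common triple (a, b, s) and with diameter at most s. Let x, x′ ∈ E and put u = L(x) − d(x′, y(x)). Then u ≤ s. If u > 0, we obtain

$$
bu\ \le\ h(L(x))-h(d(x',y(x)))\ \le\ \varphi(x)-\varphi(x')\ \le\ a\,d(x,x').
$$

The middle inequality is (6), and the last is the first condition above applied at x′. Thus (4) holds with θ = a/b, and Lemma 1 proves the claim.

For (i), suppose that x ∈ M has targets at two different distances. We can label these distances L and L′ so that L > 0 and h′₊(L′) < h′₋(L). In case (a), L is the larger one. In case (b), L is the smaller one, which is positive because x ∉ Y. Applying (6) to the target at distance L′ gives

$$
\varphi(z)-\varphi(x)\le h(L'+d(x,z))-h(L').
$$

Hence the left side of (7) is at most h′₊(L′), and the claim shows that such points form a null set.

For (ii) and (iii), we may work in a single patch ι: K → X₀. Extend φ ∘ ι to a Lipschitz function F on ℝ². The claim applies to the points ι(k) ∈ M with ∇F(k) = 0, since there the left side of (7) is at most zero. By the theorems of Rademacher and Lebesgue, almost every point of M in the patch therefore has the form x = ι(k), where k is a density point of K and ∇F(k) exists and is nonzero.

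At such a point, let e be the unit vector in the direction of ∇F(k). Choose kⱼ ∈ K with kⱼ = k + e/j + o(1/j). Then

$$
\varphi(\iota(k_j))-\varphi(x)=\frac{|\nabla F(k)|+o(1)}{j},\qquad
d(\iota(k_j),\iota(k_{j+1}))=o(1/j).
$$

Join consecutive points ι(kⱼ) by paths of length o(1/j). Since φ is Lipschitz near x, it exceeds φ(x) on all but finitely many of these paths. The remaining paths concatenate to a path issuing from x. The set {φ > φ(x)} is open, so we can extend this path within it to a point of D. This proves (ii).

Finally, let A ⊂ K be a Borel set on which ∇F ≠ 0 and which meets each level set of F in a countable set. The coarea formula gives

$$
\int_A|\nabla F|=\int_{\mathbb R}H^1(A\cap F^{-1}(t))\,dt=0.
$$

So A has zero area, which proves (iii). ∎

The third lemma supplies the exchange.

**Lemma 3.** *Let B₁ = B(w₁, ε) and B₂ = B(w₂, ε), with d(w₁, w₂) ≥ 6ε. Let x₁, …, xₘ be distinct points that have the same value of φ and ascend to the same point q. Suppose that each xⱼ has targets yⱼ ∈ B₁ and zⱼ ∈ B₂ with*

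$$
d(x_j,y_j)=d(x_j,z_j)=L_j.
$$

*Then there are indices j ≠ l such that (xⱼ, zₗ) ∈ Γ and (xₗ, yⱼ) ∈ Γ.*

*Proof.* Let t be the common value of φ. Since h is strictly increasing, (6) shows that

$$
\varphi(p)\ge t\quad\Longrightarrow\quad d(p,y_j)\ge L_j\ \text{ and }\ d(p,z_j)\ge L_j. \tag{8}
$$

If φ(p) = t and one of these inequalities is an equality, then the corresponding point is a target of p.

Suppose that the conclusion fails. Then for every sufficiently small δ ∈ (0, ε),

$$
d(x_j,z_l)+d(x_l,y_j)\ >\ L_j+L_l+2\delta\qquad\text{for all }j\ne l. \tag{9}
$$

Let αⱼ be an ascending path from xⱼ to q. For l ≠ j, the path αₗ does not contain xⱼ. We decrease δ so that αₗ stays more than δ away from xⱼ.

Choose paths βⱼ from xⱼ to yⱼ and γⱼ from xⱼ to zⱼ, each of length at most Lⱼ + δ. For j ≠ l, we check four facts.

1. *βⱼ misses γₗ.* Otherwise, exchanging their tails at a common point would contradict (9).

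2. *βⱼ misses B₂, and likewise γⱼ misses B₁.* A point p of βⱼ ∩ B₂ has d(p, zⱼ) < 2ε, and so d(xⱼ, p) > Lⱼ − 2ε. The rest of βⱼ then has length less than 3ε. This gives d(w₁, w₂) < 5ε, which is false.

3. *αₗ misses βⱼ and γⱼ.* By (8), a common point would be at least Lⱼ away from the end of that path. It would therefore be within δ of xⱼ.

4. *αₗ misses B₁ and B₂.* We have 2Lⱼ ≥ d(yⱼ, zⱼ) > 4ε. Every point of B₁ is within 2ε < Lⱼ of yⱼ, so φ < t on B₁ by (8). The same holds for B₂.

Extend each βⱼ to w₁ inside B₁, and each γⱼ to w₂ inside B₂. These two balls are disjoint. Together with the paths αⱼ, we obtain a separated drawing of K₃,ₘ with vertex classes {w₁, w₂, q} and {x₁, …, xₘ}. This is impossible. ∎

*Proof of Theorem 3.* Let Π be the compact metrizable space of optimal plans. For π ∈ Π, write π(dx, dy) = μ(dx)πₓ(dy). For a Borel set B, put g_B^π(x) = πₓ(B).

**Step 1: choosing a plan.** The map π ↦ g_B^π is continuous from Π to L²(μ) with its weak topology. Indeed,

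$$
\int f\,g_B^\pi\,d\mu=\int f(x)\mathbf 1_B(y)\,d\pi
$$

for bounded Borel f. We can approximate f in L¹(μ), and the indicator of B in L¹(ν), by bounded continuous functions. The resulting error is uniform in π, since the marginals are fixed. As 0 ≤ g_B^π ≤ 1, testing against bounded f suffices.

Thus π ↦ ‖g_B^π‖₂ is lower semicontinuous. By Baire's theorem, its points of continuity form a dense G_δ subset of Π. Let G be the intersection of these sets over all rational balls B, which is again a dense G_δ. In a Hilbert space, weak convergence and convergence of norms together imply strong convergence. So for π ∈ G and every rational ball B,

$$
\pi^k\to\pi\ \text{ in }\Pi\quad\Longrightarrow\quad\|g_B^{\pi^k}-g_B^\pi\|_2\to0. \tag{10}
$$

We will show that every π ∈ G is induced by a map.

**Step 2: isolating a split.** Suppose that πₓ is not a point mass for a set of x of positive measure. For each such x, the support of πₓ contains two distinct points. In case (b), π gives no mass to the diagonal, so for almost every such x we may take both points to be different from x.

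Surround the two points by sufficiently small rational balls. There are only countably many choices, so we obtain a bounded Borel set E with μ(E) > 0, a number κ > 0, and rational balls Bᵢ = B(wᵢ, ε) such that

$$
d(w_1,w_2)\ge6\varepsilon,\qquad \pi_x(B_1)\ge\kappa,\qquad\pi_x(B_2)\ge\kappa\qquad\text{for all }x\in E.
$$

Let Y be the closure of B₁ ∪ B₂. In case (b), we may also assume that E ∩ Y = ∅.

Apply Theorem 2 to E × Y. For almost every x ∈ E, the restriction of πₓ to Y is concentrated on targets of x, and in particular x ∈ M. By Lemma 2(i) and (ii), we can shrink E, keeping μ(E) > 0, so that every x ∈ E has these properties, has all its targets at a single distance, and ascends to one fixed point q.

**Step 3: finding many exchanges.** Fix an integer k ≥ 1. Divide E into countably many Borel cells of diameter at most 1/k, and let i(x) be the index of the cell containing x.

Disintegrate the normalized restriction of μ to E with respect to the map x ↦ (i(x), φ(x)). Almost all of the conditional measures have no atoms. This is because the points that are atoms of their own conditional measure form a Borel set which meets each level set of φ in a countable set. That set is null by Lemma 2(iii).

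We now perform a random experiment.

- Draw a value of (i, φ) from its distribution.
- Draw x₁, …, xₘ independently from the corresponding conditional measure.
- For each j, draw yⱼ and zⱼ independently from the normalized restrictions of π_{xⱼ} to B₁ and B₂.

Almost surely, the xⱼ are distinct, they lie in one cell, and the hypotheses of Lemma 3 hold. The triples (xⱼ, yⱼ, zⱼ) are exchangeable. Hence the event

$$
W=\{(x_1,z_2)\in\Gamma\ \text{ and }\ (x_2,y_1)\in\Gamma\}
$$

has probability at least 1/(m(m − 1)), which is more than 1/m².

Since x₁ ≠ x₂ almost surely, there is a finite Borel partition of X such that, with probability at least 1/m², W occurs and x₁, x₂ lie in different parts. Select each part independently with probability 1/2. By averaging, some union A of parts satisfies

$$
\mathbb P(W')\ge\frac1{4m^2},\qquad\text{where }W'=W\cap\{x_1\in A,\ x_2\notin A\}.
$$

**Step 4: making the exchanges.** Define

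$$
\pi^k=\pi+\kappa\,\mu(E)\;\mathbb E\Big[\mathbf 1_{W'}\big(\delta_{(x_1,z_2)}+\delta_{(x_2,y_1)}-\delta_{(x_1,y_1)}-\delta_{(x_2,z_2)}\big)\Big].
$$

The law of (x₁, y₁), multiplied by κμ(E), is at most the restriction of π to E × B₁. The same holds for (x₂, z₂) and E × B₂. These two sets are disjoint, so πᵏ is nonnegative. Each exchange preserves both marginals. All four pairs lie in Γ, so each exchange also preserves the cost. Therefore πᵏ ∈ Π.

For a bounded Lipschitz function f on X × X, the bound d(x₁, x₂) ≤ 1/k gives

$$
\Big|\int f\,d(\pi^k-\pi)\Big|\le \frac{2\operatorname{Lip}(f)}k.
$$

Thus πᵏ → π. On the other hand, on W′ the only one of the four pairs that lies in A × B₁ is (x₁, y₁). Consequently, for every k,

$$
\|g_{B_1}^{\pi}-g_{B_1}^{\pi^k}\|_2\ \ge\ \pi(A\times B_1)-\pi^k(A\times B_1)
=\kappa\,\mu(E)\,\mathbb P(W')\ \ge\ \frac{\kappa\,\mu(E)}{4m^2}.
$$

This contradicts (10). Hence πₓ is a point mass for almost every x, and π is induced by a map. ∎

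**Remark 1.** *Under the hypotheses of Theorem 3, every optimal plan is a weak limit of plans induced by maps that are themselves exactly optimal. In particular, if the optimal plan is unique, then it is induced by a map.*

## 4 Sharpness

We now show that the hypotheses on the territory, the demand and the cost are each needed.

### 4.1 Non-planar territories

For piecewise flat spaces and the quadratic cost, we can say exactly when the conclusion holds.

**Theorem 4.** *Let X be a finite connected two-dimensional simplicial complex with Euclidean simplices and the induced length metric, and let c = d². The following are equivalent.*

*(i) Problem (2) has a solution induced by a map for every ν and every μ that is absolutely continuous with respect to area.*

*(ii) No edge of X belongs to three or more triangles.*

*Proof.* Suppose that an edge belongs to three triangles. Near an interior point of the edge, take three small congruent squares Q₀, Q₁, Q₂, one in each triangle, with a common side on the edge. Let μ be uniform on Q₀ and let ν be uniform on Q₁ ∪ Q₂.

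Fold Q₂ onto Q₁. Every plan then becomes a plan of the same cost between two adjacent Euclidean squares. By Jensen's inequality, the only optimal plan between these squares is the translation. Splitting the translation evenly between Q₁ and Q₂ attains the same cost in X.

An optimal map would therefore translate a subset of Q₀ into Q₁, and its complement into Q₂. Relative to the uniform probability measure on Q₁, the image would have density 0 or 1 almost everywhere. The required density is 1/2, so (i) fails.

Conversely, assume (ii). By Theorem 3, it suffices to show that X is m-planar for some m. Let V be the vertex set of X. Replace each vertex by one copy for each component of its link. The resulting space X′ has finitely many components, and each is an interval or a compact surface, possibly with boundary. By Theorem 1, there is an m′ such that K₃,ₘ′ has no separated drawing in X′.

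Consider a separated drawing of K₃,ₘ in X. Call the three vertices on one side *hubs* and the m vertices on the other side *houses*. The drawn edges through a given v ∈ V pairwise share an endpoint. The graph has no triangles, so these edges all share one endpoint. After deleting at most |V| houses, we may assume that each v ∈ V is visited only by edges leading to a single hub. In particular, no remaining house lies in V.

Follow each edge from its house, stop it at its first point of V if there is one, and lift it to X′. The number of possible triples of endpoints is bounded in terms of X alone. If m is large, then m′ houses have the same triple. Their edges form a separated drawing of K₃,ₘ′ in X′, which is impossible. ∎

### 4.2 Singular demand

Without obstacles, the quadratic problem in the plane has an optimal map as soon as μ vanishes on rectifiable curves and the supports are bounded [14]. One reflex vertex is enough to destroy this.

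Let X be the sector 0 ≤ r ≤ 1, 0 ≤ ω ≤ 3π/2, in polar coordinates. Under μ, let r be uniform on [0, 1], with binary digits r₁, r₂, …, and put

$$
\omega=\frac\pi4\sum_{j\ge1}r_{2j}\,2^{-j}.
$$

Prescribing r and 4ω/π to n binary places fixes about 3n/2 digits of r. Locally away from the origin, a disc of radius δ therefore has mass O(δ^{3/2}). Hence μ vanishes on rectifiable curves. Under ν, let the radius s be uniform on [0, 1], and let the angle be independent of s and uniform on [5π/4, 3π/2].

All shortest trips pass through the origin, so the quadratic cost of a plan is 𝔼(r + s)². This is at least 1, with equality exactly when s = 1 − r almost surely. The source point is determined by r. Under an optimal map, the destination would thus be determined by s, contrary to the definition of ν.

### 4.3 The linear cost

For c = d, Theorem 3 fails even on a rectangle with a continuous Riemannian metric. It is known that atoms in the conditional measures on transport rays obstruct optimal maps [3]. We produce such atoms from Katok's foliation, in the form described by Milnor [21].

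For p ∈ [1/3, 2/3], let fₚ be the distribution function of a number β ∈ [0, 1] whose binary digits are independent and equal to 0 with probability p. The curves p ↦ (p, fₚ(β)) foliate the rectangle X = [1/3, 2/3] × [0, 1]. By the law of large numbers, at almost every point of X the coordinate p equals the frequency of zeros in β. So there is a set of full area that meets each curve at most once.

Let v(p, fₚ(β)) = ∂ₚfₚ(β) be the slope field. We check that these curves are its only integral curves. A dyadic interval of level n has an image under fₚ of length ℓ = pⁱ(1 − p)ⁿ⁻ⁱ, where

$$
\ell\le(2/3)^n,\qquad|\partial_p\ell|\le3n\ell.
$$

The value fₚ(β) is a sum of at most one such length per level. The differentiated series converges uniformly, and |∂ₚfₚ| ≤ 18. By self-similarity, v(p, ·) oscillates by at most (3n + 36)ℓ on each image interval.

Any interval of length s < 1 is covered by at most five image intervals with lengths between s/3 and s. Their levels are O(log(3/s)). Hence v is continuous, with modulus O(s log(3/s)) in its second variable. Osgood's uniqueness criterion now applies.

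Give X the metric dp² + (dy − v dp)². The distance between two points is at least the difference of their p-coordinates. Equality forces a shortest path to be an integral curve of v, so it holds exactly when the points lie on the same curve.

Let μ be normalized Lebesgue measure on {p ≤ 1/2}. Define ν by moving half of the mass at each point along its curve to p = 3/5, and the other half to p = 2/3. This plan attains the lower bound given by the mean change in p. Every optimal plan must therefore preserve β.

Under μ, the value of β determines the point. An optimal map would thus make the destination a function of β. Under ν, however, there are two equally likely destinations for each β. So no optimal plan is induced by a map.
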